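\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=(\arabic*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\Ext}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathscr P}
\newcommand{\Law}{\mathscr L}
\newcommand{\W}{\mathcal W_p}
\newcommand{\AW}{\mathcal{AW}_p}
\newcommand{\CW}{\mathcal{CW}_p}
\newcommand{\SCW}{\mathcal{SCW}_p}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cpl}{Cpl}
\DeclareMathOperator{\cost}{cost}

\title{A direct proof that all adapted topologies are equal}
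\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Several refinements of the weak topology are designed to record how a stochastic process reveals information over time. Backhoff-Veraguas, Bartl, Beiglb\"ock and Eder proved that five of them agree in finite discrete time: the topologies of the adapted and the symmetrized causal Wasserstein distance, those of Hellwig and of Aldous, and the optimal stopping topology.

We give a short elementary proof, for all Polish metric state spaces and all $p\in[1,\infty)$. Each of the five topologies controls the $L^1$-norms of conditional expectations of continuous functions, and this control suffices to write down a cheap bicausal coupling. The argument uses no compactness criterion, no nested distributions or filtered processes, and no measurable selection.
\end{abstract}

\maketitle

\noindent{\bf Keywords:} adapted Wasserstein distance, causal transport, information topology, extended weak topology, optimal stopping

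\section{Introduction}

\subsection{Outline}
Two processes can have nearly the same law although the future of one is much easier to predict than that of the other. The main theorem of \cite{BBBE} says that five ways of repairing this defect of the weak topology give the same result. We prove it by showing that all five impose a single extra requirement: the approximating processes must not, asymptotically, be more predictable than their limit. We first recall the definitions and then make this precise in Theorem~\ref{thm:nets}.

Fix a complete separable metric space $\X$, an exponent $p\in[1,\infty)$ and a horizon\footnote{For $N=1$ there is no time structure, and the family of maps defining Hellwig's topology is empty.} $N\ge2$, and let $\Omega:=\X^N$. Finite products of metric spaces carry the $\ell^p$-sum of the metrics, and we denote all these metrics by $\rho$. The set $\Prob_p(S)$ of probabilities with finite $p$-th moment on a space $S$ always carries the Wasserstein metric $\W$. We write $X$ for the canonical process on $\Omega$, $x_{s:t}:=(x_s,\dots,x_t)$, and $\F_t:=\sigma(X_{1:t})$, with $\F_0$ trivial.

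\subsection{Causal and adapted Wasserstein distances}
Let $(X,Y)$ be the canonical pair on $\Omega\times\Omega$, and let $\Cpl(\mu,\nu)$ be the set of couplings of $\mu,\nu\in\Prob_p(\Omega)$. A coupling $\pi$ is \emph{causal} if
\begin{equation}\label{eq:defcausal}
  \Law^\pi(Y_{1:t}\mid X)=\Law^\pi(Y_{1:t}\mid X_{1:t})\qquad\text{for all }t,
\end{equation}
and \emph{bicausal} if this also holds with $X$ and $Y$ interchanged. With $\cost(\pi):=\E^\pi[\rho(X,Y)^p]^{1/p}$, put
\begin{align*}
  \CW(\mu,\nu)&:=\inf\{\cost(\pi):\pi\in\Cpl(\mu,\nu)\text{ causal}\},\\
  \SCW(\mu,\nu)&:=\CW(\mu,\nu)\vee\CW(\nu,\mu),\\
  \AW(\mu,\nu)&:=\inf\{\cost(\pi):\pi\in\Cpl(\mu,\nu)\text{ bicausal}\};
\end{align*}
see \cite{Ru,PP,La,BBBE}. Evidently $\W\le\CW\le\SCW\le\AW$.

\subsection{The topologies of Hellwig and Aldous}
The \emph{$\W$-information topology} \cite{He,BBBE} on $\Prob_p(\Omega)$ is the initial topology of the maps
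\[
  \I_t(\mu):=\Law^\mu\big(X_{1:t},\Law^\mu(X_{t+1:N}\mid\F_t)\big)
  \in\Prob_p\big(\X^t\times\Prob_p(\X^{N-t})\big),\qquad 1\le t<N.
\]
Let $Z^\mu_t:=\Law^\mu(X\mid\F_t)$ be the prediction process. The \emph{extended $\W$-topology} \cite{Al,BBBE} is the initial topology of the map
\[
  \Ext(\mu):=\Law^\mu(X,Z_0^\mu,\dots,Z^\mu_N)\in\Prob_p\big(\Omega\times\Prob_p(\Omega)^{N+1}\big).
\]

\subsection{The optimal stopping topology}
Let $C_p(S)$ consist of the continuous $f\colon S\to\mathbb R$ with $|f|\le c(1+\rho(o,\cdot)^p)$ for some $c$, where $o\in S$ is an arbitrary base point. Let $AC_p(\Omega)$ consist of the adapted processes $L=(L_t)_{t=1}^N$ with all $L_t\in C_p(\Omega)$. The \emph{$\W$-optimal stopping topology} is the initial topology of the functions\footnote{If stopping at time $0$ is allowed, at a constant cost $c$, the value becomes $c\wedge v^L$. As $c$ is arbitrary, the topology is unchanged.}
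\[
  v^L(\mu):=\inf\{\E^\mu[L_\tau]:\tau\text{ an }(\F_t)\text{-stopping time},\ 1\le\tau\le N\},
  \qquad L\in AC_p(\Omega).
\]

\subsection{Main result}

\begin{theorem}[{\cite[Theorem 1.3]{BBBE}}]\label{thm:main}
On $\Prob_p(\Omega)$, the topologies induced by $\AW$ and by $\SCW$, the $\W$-information topology, the extended $\W$-topology and the $\W$-optimal stopping topology coincide.
\end{theorem}

To measure how much is known about a function $f$ at time $t$, we use the seminorm
\[
  \|f\|_{\mu,t}:=\E^\mu\big|\E^\mu[f\mid\F_t]\big|.
\]
Theorem~\ref{thm:main} is contained in the following statement. We phrase it for nets, since the optimal stopping topology is not first countable a priori.

\begin{theorem}\label{thm:nets}
For $\mu\in\Prob_p(\Omega)$ and a net $(\mu_i)$ in $\Prob_p(\Omega)$, the following are equivalent.
\begin{enumerate}
\item\label{AW} $\AW(\mu,\mu_i)\to0$.
\item\label{SCW} $\SCW(\mu,\mu_i)\to0$.
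\item\label{He} $\I_t(\mu_i)\to\I_t(\mu)$ for $1\le t<N$.
\item\label{Al} $\Ext(\mu_i)\to\Ext(\mu)$.
\item\label{OS} $v^L(\mu_i)\to v^L(\mu)$ for all $L\in AC_p(\Omega)$.
\item\label{C} $\W(\mu,\mu_i)\to0$, and
\begin{equation}\label{eq:usc}
  \limsup_i\|f\|_{\mu_i,t}\le\|f\|_{\mu,t}\qquad\text{for all }f\in C_b(\Omega),\ 1\le t<N.
\end{equation}
\end{enumerate}
\end{theorem}

In particular, the $\AW$-balls around $\mu$ form a neighbourhood base at $\mu$ for the information topology, and so do the $\SCW$-balls. We therefore never need a triangle inequality for these distances.

Condition \eqref{eq:usc} is stronger than it looks. Choose $g\in C_b(\Omega)$ that depends only on $x_{1:t}$ and is close to $\E^\mu[f\mid\F_t]$ in $L^1(\mu)$. Then \eqref{eq:usc}, applied to $f-g$, says that \emph{the same} $g$ is eventually close to $\E^{\mu_i}[f\mid\F_t]$ in $L^1(\mu_i)$. So if two pasts are coupled closely, the two predictions of the next step are close, and the coupling can be continued.

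\subsection{Remarks on related work}
\subsubsection{Earlier proofs}
The proof in \cite{BBBE} treats the topologies by different methods. Hellwig's topology is compared with $\AW$ through spaces of nested distributions and Eder's modulus of continuity \cite{Ed}. The distance $\SCW$ is extended to a larger space, where a compactness lemma and a martingale argument apply. Optimal stopping is handled with convergence determining classes on spaces of measures on measures, obtained from a universal approximation theorem.

The simplest earlier proof known to us is Pammer's \cite{Pa}, which rests on the principle that comparable compact Hausdorff topologies agree. It takes as input the theory of filtered processes of Bartl, Beiglb\"ock and Pammer \cite{BBP}, in particular their Prokhorov-type theorem, and also Eder's theorem on the continuity of gluing \cite{Ed}. That approach yields further results, on general filtrations and on Markov processes, which we do not address. For continuous time see \cite{BBPSZ}.

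The present proof uses none of these tools. Their place is taken by one estimate, \eqref{eq:key} below. Apart from basic measure theory, the only inputs are the four textbook facts in Section~\ref{sec:facts}.

\subsubsection{Sources of the ingredients}
Kud\=o \cite{Ku} used $L^1$-norms of conditional expectations to describe convergence of $\sigma$-algebras on a fixed probability space. Condition \eqref{eq:usc} is an analogue in which the measure varies instead. Approximation of conditional laws by continuous ones, via Lusin's theorem, is used in \cite{Ed,BBBW}. Beiglb\"ock, Pammer and Posch \cite{BPP} estimate a step-by-step coupling by forward induction to show that $\AW$-convergence implies Knothe--Rosenblatt convergence. Our induction has the same shape, but starts from the scalar condition \eqref{eq:usc}.

Lemma~\ref{lem:stepwise} is well known \cite{BBLZ}, and Lemma~\ref{lem:coupling} is a variant of the classical maximal coupling. The proof of Lemma~\ref{lem:cheap}, and the idea of testing with stopping problems that have only two relevant dates, come from \cite[Section 7]{BBBE}. The arguments leading from \ref{AW} to \ref{Al} and \ref{OS} are standard uses of bicausality, cf.\ \cite{BBP}. What we add is the reduction of the whole theorem to \ref{C}, together with the direct proof that \ref{C} implies \ref{AW}.

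\section{Preparations}

Section~\ref{sec:AW} contains the main step, \ref{C}$\Rightarrow$\ref{AW}. We then return from \ref{AW} to \ref{C} along three routes: through \ref{SCW} in Section~\ref{sec:SCW}, through \ref{Al} and \ref{He} in Section~\ref{sec:AH}, and through \ref{OS} in Section~\ref{sec:OS}. Section~\ref{sec:bounded} records the consequences for weak topologies.

\subsection{Notation and standard facts}\label{sec:facts}
We write $\eta(f):=\int f\,d\eta$. On $\Omega\times\Omega$ we use the filtration $\G_t:=\sigma(X_{1:t},Y_{1:t})$, with $\G_0$ trivial.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} If $S$ is a complete separable metric space, so is $\Prob_p(S)$. For a net in $\Prob_p(S)$ the following are equivalent: (a) $\W(\eta,\eta_i)\to0$; (b) $\eta_i(f)\to\eta(f)$ for all $f\in C_p(S)$; (c) $\eta_i\to\eta$ weakly and $\eta_i(\rho(o,\cdot)^p)\to\eta(\rho(o,\cdot)^p)$. See \cite[Definition 6.8, Theorems 6.9 and 6.18]{Vi}. The statement for sequences extends to nets, because (a) and (c) describe metrizable topologies and (b)$\Rightarrow$(c) is trivial.

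\item\label{F2} For a Borel probability $\eta$ on a metric space, the bounded Lipschitz functions are dense in $L^1(\eta)$. (Approximate Borel sets from inside by closed sets $A$, and $1_A$ by $(1-k\operatorname{dist}(\cdot,A))^+$.)

\item\label{F3} Random variables $U,V$ with values in Polish spaces are conditionally independent given $T$ if and only if $\Law(U\mid T,V)=\Law(U\mid T)$; see \cite[Proposition 6.6]{Ka}.

\item\label{F4} For $L\in AC_p(\Omega)$ define the Snell envelope by $V_N^\mu:=L_N$ and $V_t^\mu:=L_t\wedge\E^\mu[V^\mu_{t+1}\mid\F_t]$. Then $v^L(\mu)=\mu(V_1^\mu)$; see \cite[Section 1.1]{PS}.
\end{enumerate}

\subsection{Couplings}
By \ref{F3}, condition \eqref{eq:defcausal} says that $X$ and $Y_{1:t}$ are conditionally independent given $X_{1:t}$. Applying \ref{F3} with the roles reversed, we see that $\pi\in\Cpl(\mu,\nu)$ is causal if and only if $\Law^\pi(X\mid\G_t)=Z_t^\mu(X)$ for all $t$. Equivalently,
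\begin{equation}\label{eq:causal}
  \E^\pi[f(X)\mid\G_t]=\E^\mu[f\mid\F_t](X),\qquad 0\le t\le N,
\end{equation}
for all bounded Borel $f$, and then for all $\mu$-integrable $f$.

For $0\le t<N$ fix a version $K^\mu_t(x_{1:t})$ of $\Law^\mu(X_{t+1}\mid X_{1:t}=x_{1:t})$. Suppose we are given measurable kernels
\[
  \gamma_t(x_{1:t},y_{1:t})\in\Cpl\big(K_t^\mu(x_{1:t}),K_t^\nu(y_{1:t})\big),\qquad 0\le t<N,
\]
for instance the product couplings. They determine a probability $\pi$ on $\Omega\times\Omega$ under which $(X_{t+1},Y_{t+1})$ has conditional law $\gamma_t(X_{1:t},Y_{1:t})$ given $\G_t$. We call $\pi$ a \emph{stepwise coupling} of $\mu$ and $\nu$.

\begin{lemma}\label{lem:stepwise}
A stepwise coupling of $\mu$ and $\nu$ belongs to $\Cpl(\mu,\nu)$ and is bicausal.
\end{lemma}
\begin{proof}
For bounded Borel $f$ let $f_N:=f$, and let $f_t(x_{1:t})$ be the integral of $f_{t+1}(x_{1:t},\cdot)$ against $K_t^\mu(x_{1:t})$. By the tower property, $f_t(X_{1:t})$ equals $\E^\mu[f\mid\F_t]$ under $\mu$ and equals $\E^\pi[f(X)\mid\G_t]$ under $\pi$. This is \eqref{eq:causal}, and the case $t=0$ shows that $X$ has law $\mu$. The same applies to $Y$.
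\end{proof}

\begin{lemma}\label{lem:cheap}
Let $\mu\in\Prob_p(\Omega)$, $f\in C_p(\Omega)$ and $\eps>0$. There is $\delta>0$ such that $\E^\pi|f(X)-f(Y)|<\eps$ for every $\pi\in\Prob_p(\Omega\times\Omega)$ with first marginal $\mu$ and $\cost(\pi)<\delta$.
\end{lemma}
\begin{proof}
Let $\Delta:=\Law^\mu(X,X)$. Coupling $(X,X)$ with $(X,Y)$ gives $\W(\Delta,\pi)\le\cost(\pi)$. By \ref{F1}, the map $\pi\mapsto\E^\pi|f(X)-f(Y)|$ is $\W$-continuous, and it vanishes at $\Delta$.
\end{proof}

\section{The adapted Wasserstein distance}\label{sec:AW}

In this section we prove \ref{C}$\Rightarrow$\ref{AW}. We begin with a one-step coupling whose cost is controlled by finitely many continuous test functions.

\begin{lemma}\label{lem:coupling}
Let $\lambda$ be a probability on $\X$ and let $\eps>0$. There are continuous functions $\phi_1,\dots,\phi_n\ge0$ on $\X$, whose sum $\psi$ satisfies $\psi\le1$ and $\lambda(1-\psi)\le\eps$, with the following property. Any two probabilities $\alpha,\beta$ on $\X$ have a coupling $\Gamma(\alpha,\beta)$, depending measurably on $(\alpha,\beta)$, such that
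\begin{equation}\label{eq:onestep}
  \int 1\wedge\rho\;d\Gamma(\alpha,\beta)\le\eps+\alpha(1-\psi)+\sum_{k=1}^n|\alpha(\phi_k)-\beta(\phi_k)|.
\end{equation}
\end{lemma}
\begin{proof}
Let $(z_k)$ be dense in $\X$. Let $\theta_k\colon\X\to[0,1]$ be continuous, equal to $1$ on the ball $B(z_k,\eps/4)$ and to $0$ outside $B(z_k,\eps/2)$. Put $\psi_0:=0$, $\psi_k:=\theta_1\vee\dots\vee\theta_k$ and $\phi_k:=\psi_k-\psi_{k-1}$. Then $\{\phi_k>0\}$ has diameter at most $\eps$. Since $\psi_k\uparrow1$, we can choose $n$ so that $\psi=\psi_n$ satisfies $\lambda(1-\psi)\le\eps$.

Reading $0/0$ as $0$, set
\[
  \gamma:=\sum_{k=1}^n\frac{(\phi_k\alpha)\otimes(\phi_k\beta)}{\alpha(\phi_k)\vee\beta(\phi_k)}.
\]
This measure is concentrated on $\{\rho\le\eps\}$. Its marginals $\alpha',\beta'$ satisfy $\alpha'\le\psi\alpha\le\alpha$ and $\beta'\le\psi\beta\le\beta$, and its mass is
\[
  m=\sum_k\alpha(\phi_k)\wedge\beta(\phi_k)\ge\alpha(\psi)-\sum_k|\alpha(\phi_k)-\beta(\phi_k)|.
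\]
Hence $\Gamma(\alpha,\beta):=\gamma+(\alpha-\alpha')\otimes(\beta-\beta')/(1-m)$ couples $\alpha$ and $\beta$, and the left side of \eqref{eq:onestep} is at most $\eps+1-m$. Measurability is evident from the formulas.
\end{proof}

\begin{theorem}\label{thm:step}
In Theorem~\ref{thm:nets}, \ref{C} implies \ref{AW}.
\end{theorem}
\begin{proof}
Assume \ref{C}. Then \eqref{eq:usc} also holds for $t=0$, because $\|f\|_{\nu,0}=|\nu(f)|$ for every $\nu$. Put $d_t(x,y):=\sum_{s=1}^t1\wedge\rho(x_s,y_s)$, which is a compatible metric on $\X^t$, and
\[
  D_t(\nu):=\inf\{\E^\pi[d_t(X,Y)]:\pi\text{ a stepwise coupling of $\mu$ and $\nu$}\}.
\]
We show by induction that $D_t(\mu_i)\to0$. We have $D_0=0$, so assume the claim for some $0\le t<N$ and let $\eps>0$.

\emph{Test functions.} Apply Lemma~\ref{lem:coupling} with $\lambda=\Law^\mu(X_{t+1})$. For $\nu\in\Prob_p(\Omega)$ let
\[
  a_k^\nu(x):=\int\phi_k\,dK_t^\nu(x_{1:t}),
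\]
which is a version of $\E^\nu[\phi_k(X_{t+1})\mid\F_t]$. By \ref{F2} on $(\X^t,d_t)$, there are bounded functions $g_1,\dots,g_n$ of $x_{1:t}$ (constants if $t=0$) and $\ell<\infty$ such that
\[
  \sum_k\mu(|a_k^\mu-g_k|)\le\eps,\qquad\sum_k|g_k(x)-g_k(y)|\le\ell\,d_t(x,y).
\]
Define $h_k\in C_b(\Omega)$ by $h_k(x):=\phi_k(x_{t+1})-g_k(x)$. Since $g_k$ is $\F_t$-measurable,
\[
  \|h_k\|_{\nu,t}=\nu(|a_k^\nu-g_k|)\qquad\text{for every }\nu.
\]
In particular $\sum_k\|h_k\|_{\mu,t}\le\eps$.

\emph{Continuing the coupling.} Take any stepwise coupling of $\mu$ and $\nu$, and replace its kernel $\gamma_t$ by $\Gamma(K_t^\mu(x_{1:t}),K_t^\nu(y_{1:t}))$. The result is a stepwise coupling $\pi$ with the same law of $(X_{1:t},Y_{1:t})$. By \eqref{eq:onestep} and the triangle inequality through $g_k(X)$ and $g_k(Y)$,
\begin{align*}
  \E^\pi[1\wedge\rho(X_{t+1},Y_{t+1})]
  &\le\eps+\lambda(1-\psi)+\sum_k\E^\pi|a_k^\mu(X)-a_k^\nu(Y)|\\
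  &\le2\eps+\sum_k\|h_k\|_{\mu,t}+\ell\,\E^\pi[d_t(X,Y)]+\sum_k\|h_k\|_{\nu,t}.
\end{align*}
Adding $\E^\pi[d_t(X,Y)]$ and taking the infimum over the coupling we started from gives
\begin{equation}\label{eq:key}
  D_{t+1}(\nu)\le3\eps+(1+\ell)D_t(\nu)+\sum_{k=1}^n\|h_k\|_{\nu,t}.
\end{equation}
Neither $\ell$ nor the functions $h_k$ depend on $\nu$. So the induction hypothesis and \eqref{eq:usc} yield $\limsup_iD_{t+1}(\mu_i)\le4\eps$. As $\eps$ was arbitrary, the induction is complete.

\emph{Removing the truncation.} For $R\ge1$ let $w_R:=(2^p\rho(o,\cdot)^p-R)^+\in C_p(\Omega)$. For $x,y\in\Omega$,
\[
  \rho(x,y)^p\wedge R\le R\,d_N(x,y),\qquad(\rho(x,y)^p-R)^+\le w_R(x)+w_R(y).
\]
The first bound follows by applying $r^p\wedge R\le R(1\wedge r)$ in each coordinate, and the second from $\rho(x,y)\le2(\rho(o,x)\vee\rho(o,y))$. Adding them and using Lemma~\ref{lem:stepwise} and \ref{F1}, we get
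\[
  \AW(\mu,\mu_i)^p\le R\,D_N(\mu_i)+\mu(w_R)+\mu_i(w_R)\longrightarrow2\mu(w_R).
\]
By dominated convergence, $\mu(w_R)\to0$ as $R\to\infty$.
\end{proof}

\section{The symmetrized causal distance}\label{sec:SCW}

In this section \eqref{eq:usc} comes from Jensen's inequality.

\begin{lemma}\label{lem:SCW}
In Theorem~\ref{thm:nets}, \ref{AW}$\Rightarrow$\ref{SCW}$\Rightarrow$\ref{C}.
\end{lemma}
\begin{proof}
Since $\W\le\SCW\le\AW$, we only have to derive \eqref{eq:usc} from \ref{SCW}. Let $f\in C_b(\Omega)$ and let $\pi\in\Cpl(\mu,\nu)$ be causal. By Jensen's inequality and \eqref{eq:causal},
\begin{align*}
  \|f\|_{\nu,t}=\E^\pi\big|\E^\pi[f(Y)\mid Y_{1:t}]\big|
  &\le\E^\pi\big|\E^\pi[f(Y)\mid\G_t]\big|\\
  &\le\|f\|_{\mu,t}+\E^\pi|f(X)-f(Y)|.
\end{align*}
Given $\eps>0$, take $\delta$ from Lemma~\ref{lem:cheap}. Then $\|f\|_{\nu,t}\le\|f\|_{\mu,t}+\eps$ whenever $\CW(\mu,\nu)<\delta$.
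\end{proof}

\begin{remark}
The proof of \ref{C} needs only $\CW(\mu,\mu_i)\to0$. This one-sided condition is therefore also equivalent to \ref{AW}, as was shown in \cite{Pa}.
\end{remark}

\section{The extended weak topology and the information topology}\label{sec:AH}

In this section we use that $\|f\|_{\nu,t}$ is the integral of a continuous function against $\I_t(\nu)$.

\begin{lemma}\label{lem:AH}
In Theorem~\ref{thm:nets}, \ref{AW}$\Rightarrow$\ref{Al}$\Rightarrow$\ref{He}$\Rightarrow$\ref{C}.
\end{lemma}
\begin{proof}
\ref{AW}$\Rightarrow$\ref{Al}. If $\pi\in\Cpl(\mu,\nu)$ is bicausal, then $\Law^\pi(X,Y\mid\G_t)$ is almost surely a coupling of $Z_t^\mu(X)$ and $Z_t^\nu(Y)$. Hence
\[
  \W\big(Z_t^\mu(X),Z_t^\nu(Y)\big)^p\le\E^\pi[\rho(X,Y)^p\mid\G_t],\qquad0\le t\le N.
\]
Under $\pi$, the variables $(X,Z^\mu(X))$ and $(Y,Z^\nu(Y))$ have laws $\Ext(\mu)$ and $\Ext(\nu)$. Taking expectations, summing over $t$ and optimizing over $\pi$ gives
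\[
  \W(\Ext(\mu),\Ext(\nu))^p\le(N+2)\,\AW(\mu,\nu)^p.
\]

\ref{Al}$\Rightarrow$\ref{He}. Consider the map sending $(x,z_0,\dots,z_N)$ to the pair formed by $x_{1:t}$ and the marginal of $z_t$ on the last $N-t$ coordinates. It is $1$-Lipschitz and pushes $\Ext(\nu)$ forward to $\I_t(\nu)$ for every $\nu$. Thus $\W(\I_t(\mu),\I_t(\nu))\le\W(\Ext(\mu),\Ext(\nu))$.

\ref{He}$\Rightarrow$\ref{C}. Fix $1\le t<N$ and put $S:=\X^t\times\Prob_p(\X^{N-t})$. Let $f\in C_p(\Omega)$. On $\Prob_p(\Omega)$, the function $z\mapsto z(f)$ is continuous by \ref{F1} and satisfies $|z(f)|\le c(1+\W(\delta_o,z)^p)$. The map $(u,\eta)\mapsto\delta_u\otimes\eta$ embeds $S$ isometrically into $\Prob_p(\Omega)$, so $\hat f(u,\eta):=(\delta_u\otimes\eta)(f)$ belongs to $C_p(S)$. For every $\nu$,
\[
  \nu(f)=\int\hat f\,d\I_t(\nu),\qquad\|f\|_{\nu,t}=\int|\hat f|\,d\I_t(\nu).
\]
By \ref{He} and \ref{F1}, it follows that $\mu_i(f)\to\mu(f)$ and $\|f\|_{\mu_i,t}\to\|f\|_{\mu,t}$. As $f\in C_p(\Omega)$ was arbitrary, \ref{F1} also gives $\W(\mu,\mu_i)\to0$.
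\end{proof}

\section{Optimal stopping}\label{sec:OS}

In this section we read off $\|f\|_{\nu,t}$ from the problem of choosing, at time $t$, between paying nothing and paying $f$ at time $N$.

\begin{lemma}\label{lem:OS}
In Theorem~\ref{thm:nets}, \ref{AW}$\Rightarrow$\ref{OS}$\Rightarrow$\ref{C}.
\end{lemma}
\begin{proof}
\ref{AW}$\Rightarrow$\ref{OS}. Let $L\in AC_p(\Omega)$ and let $\pi\in\Cpl(\mu,\nu)$ be bicausal. By \eqref{eq:causal} for $X$ and for $Y$, the Snell envelopes in \ref{F4} satisfy, for $t<N$,
\[
  |V_t^\mu(X)-V_t^\nu(Y)|\le|L_t(X)-L_t(Y)|+\E^\pi\big[\,|V_{t+1}^\mu(X)-V_{t+1}^\nu(Y)|\;\big|\;\G_t\big].
\]
Taking expectations and iterating gives
\[
  |v^L(\mu)-v^L(\nu)|\le\sum_{t=1}^N\E^\pi|L_t(X)-L_t(Y)|.
\]
Now \ref{OS} follows from Lemma~\ref{lem:cheap}, applied to $L_1,\dots,L_N$.

\ref{OS}$\Rightarrow$\ref{C}. If $f\in C_p(\Omega)$ and $f\le0$, then $L:=(0,\dots,0,f)$ has value $v^L(\nu)=\nu(f)$. Every element of $C_p(\Omega)$ is a difference of two such functions, so $\W(\mu,\mu_i)\to0$ by \ref{F1}.

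Next let $f\in C_b(\Omega)$ and $1\le t<N$. Put $L_t:=0$, $L_N:=f$, and $L_s:=\sup|f|$ for all other $s$. By \ref{F4},
\[
  v^L(\nu)=\E^\nu\big[0\wedge\E^\nu[f\mid\F_t]\big]=\tfrac12\big(\nu(f)-\|f\|_{\nu,t}\big).
\]
Hence $\|f\|_{\mu_i,t}=\mu_i(f)-2v^L(\mu_i)\to\|f\|_{\mu,t}$.
\end{proof}

Theorem~\ref{thm:step} and Lemmas~\ref{lem:SCW}, \ref{lem:AH} and~\ref{lem:OS} together prove Theorem~\ref{thm:nets}, and with it Theorem~\ref{thm:main}.

\section{Bounded and unbounded metrics}\label{sec:bounded}

Suppose that the metric on $\X$ is bounded. On every space used above, all probabilities then have finite $p$-th moment, $C_p=C_b$, and $\W$ metrizes weak convergence. Theorem~\ref{thm:main} thus includes the statement for Hellwig's and Aldous' original topologies and for bounded stopping costs, \cite[Theorem 1.2]{BBBE}. Condition \ref{C} also gives the relation between the two versions, \cite[Lemma 1.4]{BBBE}.

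\begin{corollary}
Let $\rho'$ be a bounded complete metric inducing the topology of $\X$, and let $\mu,\mu_i\in\Prob_p(\Omega)$. The conditions of Theorem~\ref{thm:nets} hold for $\rho$ if and only if they hold for $\rho'$ and $\mu_i(\rho(o,\cdot)^p)\to\mu(\rho(o,\cdot)^p)$.
\end{corollary}
\begin{proof}
Condition \eqref{eq:usc} is the same for $\rho$ and $\rho'$. For the other half of \ref{C}, use \ref{F1}.
\end{proof}

\end{document}
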